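# On buffered double autoregressive models near a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well the buffer zone of a buffered double autoregressive (BDAR) model can be located when the series is persistent and crosses the zone only a few times. We study a first-order model with local-to-unity coefficients. Its two conditional variances differ at each threshold by a relative amount of order $\eta_n$, where $\sqrt n\eta_n\to\infty$. The Gaussian quasi-maximum likelihood estimator (QMLE) is taken over a compact local parameter set, with a minimum buffer width and a minimum regime size. Its properties are derived conditionally on the true regime switching in both directions and meeting that size.

The thresholds are estimated at rate $\sqrt n\eta_n$. This is the square root of the rate known for related models without a buffer, and it is optimal under Gaussian errors. If $\eta_n\to0$, the rescaled error converges to the maximizer of a two-sided normal inverse Gaussian process. In that case the two one-sided quasi-likelihood ratio statistics for a threshold have an asymptotically $\chi^2_2$ sum, for every error density with four moments. If the errors also have zero skewness, the two statistics are asymptotically independent $\chi^2_1$ variables. This yields confidence sets with asymptotically exact coverage.

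*Some key words:* Buffered threshold model; Double autoregressive model; First passage time; Likelihood ratio; Local to unity.

## 1 Introduction

A buffered regime changes only after the signal has travelled from one side of the buffer zone to the other. For a persistent signal this takes a long time. Suppose that a central bank starts to smooth an exchange rate when it climbs above $r_U$, and stops only when it has fallen back to $r_L$. Daily movements are tiny compared with $r_U-r_L$, so ten years of data may contain four or five changes of policy. The rate may return to $r_U$ many times after a change, but these visits say nothing about $r_U$, because every nearby threshold gives the same regime. Only the record highs on the way up are informative. What can be learnt about the buffer from such data?

The buffered mechanism is due to Li, Guan, Li and Yu (2015), and Liu (2018) extended it to double autoregression. Both papers treat stationary series. They obtain $n$-consistent thresholds with compound Poisson limits, as Chan (1993) did without a buffer. Tests for a buffered effect and for a unit root were developed by Zhu, Yu and Li (2014) and Wang and Li (2020), respectively.

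Without a buffer, confidence sets usually rest on Hansen (2000). He showed that a shrinking threshold effect leads to a Brownian criterion, and to a likelihood ratio with limiting distribution function $(1-e^{-x/2})^2$. Persistent series have been treated recently, and this is the work closest to ours. Brutsche and Rohde (2026) and Brutsche, Hahn and Rohde (2026) study a volatility threshold for oscillating Brownian motion; on a fixed time span they obtain rate $n$ and a Poisson-type limit. Chen and Stengos (2026) study regression with a nearly integrated threshold variable. For a shrinking effect $\eta_n$, their rate is $n\eta_n^2$ in our units, and Hansen's critical values still apply.

We show that, for a persistent first-order BDAR model, the buffer changes the rate, the limit process and the critical values. Moving an ordinary threshold by $h$ reclassifies about $nh$ observations. Moving a buffered threshold by $h$ postpones or advances each switch by a first passage time, typically of order $nh^2$. The rate therefore becomes $\sqrt n\eta_n$. For a shrinking effect, the Brownian criterion is observed only at record times, which turns it into a Lévy process with jumps. The two one-sided likelihood ratios then share two degrees of freedom, whereas in Hansen's theory they have two each. To our knowledge, these are the first limit laws for the thresholds of a nearly integrated buffered series.

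Section 2 specifies the model and its diffusion limit. Section 3 treats the QMLE and the confidence sets. Section 4 lists critical values and the limits of the theory. The proofs are in the Appendix.

## 2 Persistent buffered double autoregressive models

Consider the BDAR(1) model
$$
y_t=\phi_{k0}+\phi_{k1}y_{t-1}+\varepsilon_t\sqrt{\alpha_{k0}+\alpha_{k1}y_{t-1}^2},\qquad k=2-R_t,
$$
$$
R_t=R_t(r,d)=\begin{cases}1&\text{if } y_{t-d}\le r_L,\\ 0&\text{if } y_{t-d}>r_U,\\ R_{t-1}&\text{otherwise.}\end{cases}
$$
Here $r=(r_L,r_U)$, and the $\varepsilon_t$ are i.i.d. with mean zero and variance one. We take $R_0=1$, and $y_t=y_0$ for $t\le0$, where $y_0$ is a constant.

Persistence is described by
$$
(\phi_{k0},\phi_{k1})'=(0,1)'+a_k/n,\qquad (\alpha_{k0},\alpha_{k1})'=c_k/n .
$$
With $z(y)=(1,y)'$ and $x(y)=(1,y^2)'$, the model becomes
$$
v_t:=\sqrt n(y_t-y_{t-1})=n^{-1/2}a_k'z(y_{t-1})+\varepsilon_t\sqrt{c_k'x(y_{t-1})}.\tag{2.1}
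$$
Thus a buffer of fixed width is of the order of $\sqrt n$ steps wide.

The true values $a_1^0$, $a_2^0$, $d_0$ and $r_{0L}<r_{0U}$ are fixed, with $y_0<r_{0U}$. The true variance coefficients are
$$
c_1^0=c+\eta_ng,\qquad c_2^0=c,\qquad 0<\eta_n\le1,\qquad \eta_n\to\eta_*,
$$
for fixed vectors $c$ and $g$. Both lie in a compact set $\mathcal C\subset(0,\infty)\times[0,\infty)$.

Let $Y$ start at $y_0$ in regime 1 and follow, in regime $k$,
$$
dY_s=a_k^{0\prime}z(Y_s)\,ds+\{c_k^{*\prime}x(Y_s)\}^{1/2}dB_s,\qquad c_k^*=\lim_n c_k^0,
$$
where $B$ is a Brownian motion. Regime 1 ends when $Y$ hits $r_{0U}$, and regime 2 ends when it hits $r_{0L}$. Write $T_1,T_2,\dots$ for the switching times and $N$ for the number of them in $[0,1]$.

A threshold that is never reached cannot be estimated. Fix $\pi_0\in(0,1/2)$. Let $\mathcal E_n$ be the event that the true sequence $R_1,\dots,R_n$ switches in both directions and that each regime holds at least $\pi_0n$ observations. Let $\mathcal E$ be the corresponding event for $Y$ on $[0,1]$.

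**Theorem 1.** *The process $(y_{\lfloor ns\rfloor})_{0\le s\le1}$ converges weakly to $Y$, jointly with the number of switches, the switching times divided by $n$, and the indicator of $\mathcal E_n$. Moreover, $P(\mathcal E)>0$.*

## 3 The QML estimator

### 3.1 Estimation procedure

Let $\lambda_j=(a_j,c_j)$, $\lambda=(\lambda_1,\lambda_2)$ and $\theta=(\lambda,r,d)$, with true value $\theta_0$. Up to a constant, minus twice the Gaussian log-likelihood is
$$
L_n(\theta)=\sum_{t=1}^n l_t(\lambda_{j_t}),\qquad
l_t(\lambda_j)=\log c_j'x(y_{t-1})+\frac{\{v_t-n^{-1/2}a_j'z(y_{t-1})\}^2}{c_j'x(y_{t-1})},
$$
where $j_t=2-R_t(r,d)$. Fix a compact set $\mathcal A\subset\mathbb R^2$, an interval $[\underline r,\bar r]$, a width $w>0$ and an integer $d_{\max}$. Let $\Theta_n$ consist of all $\theta$ with
$$
a_j\in\mathcal A,\quad c_j\in\mathcal C,\quad r_L,r_U\in[\underline r,\bar r],\quad r_U-r_L\ge w,\quad 1\le d\le d_{\max},
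$$
for which each fitted regime holds at least $\pi_0n$ observations. The QMLE $\hat\theta_n$ is any minimizer of $L_n$ over $\Theta_n$.

### 3.2 Asymptotic results

**Assumption 1.** $\varepsilon_t$ has a density and $\kappa_4=E\varepsilon_t^4<\infty$.

**Assumption 2.** $a_k^0\in\mathcal A$, $d_0\le d_{\max}$, $\underline r<r_{0L}<r_{0U}-w$ and $r_{0U}<\bar r$.

**Assumption 3.** $\sqrt n\eta_n\to\infty$, $g'x(r_{0L})\ne0$ and $g'x(r_{0U})\ne0$.

Assumption 3 allows both fixed and shrinking threshold effects.

**Theorem 2.** *Suppose Assumptions 1 to 3 hold, and fix $K\ge0$. Conditionally on $\mathcal E_n$, and uniformly over $\{\theta\in\Theta_n:L_n(\theta)\le L_n(\theta_0)+K\}$,*
$$
\sqrt n\,\eta_n|r-r_0|=O_p(1),\qquad \sqrt n\,|c_k-c_k^0|=O_p(1)\quad(k=1,2).
$$
*In particular, these rates hold for $\hat\theta_n$.*

To describe the limit law, put $\kappa_3=E\varepsilon_t^3$, $\omega=(\kappa_4-1)^{1/2}$, $\varsigma_U=1$ and $\varsigma_L=-1$. For $\ell\in\{L,U\}$, define
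$$
s_\ell^2=c'x(r_{0\ell}),\qquad \gamma_\ell=\frac{g'x(r_{0\ell})}{s_\ell^2},\qquad
q_{n\ell}=\frac{\sqrt n\,\eta_n|\gamma_\ell|}{\omega s_\ell},\qquad
\varrho_\ell=\varsigma_\ell\,\mathrm{sgn}(\gamma_\ell)\frac{\kappa_3}{\omega}.
$$
Assumption 1 gives $|\varrho_\ell|<1$. Let $N_{n\ell}$ be the number of true switches triggered by threshold $\ell$.

Let $S_u$ be the first passage time of a standard Brownian motion over $u$, and let $W$ be an independent Brownian motion. Set
$$
Z_\varrho(u)=\varrho u+\sqrt{1-\varrho^2}\,W(S_u)-S_u/2,\qquad u\ge0.\tag{3.1}
$$
This is the infinite-mean boundary case of the normal inverse Gaussian Lévy process (Barndorff-Nielsen, 1997). Extend it to $\mathbb R$ by letting $\{Z_\varrho(-u)\}_{u\ge0}$ be an independent copy of $\{Z_{-\varrho}(u)\}_{u\ge0}$. At a jump, assign the larger of the two one-sided limits. The resulting process has a unique maximizer almost surely.

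**Theorem 3.** *Suppose Assumptions 1 to 3 hold and $\eta_n\to0$. Conditionally on $\mathcal E_n$,*
$$
N_{n\ell}\,q_{n\ell}(\hat r_\ell-r_{0\ell})\Rightarrow\operatorname*{argmax}_{u\in\mathbb R}Z_{\varrho_\ell}(u),\qquad \ell=L,U.
$$
*The convergence is joint with that in Theorem 1. The two limits are independent of each other and of $Y$.*

The next result shows that the slow rate is not a defect of the QMLE. Write $P_\theta$ for the law of the sample.

**Theorem 4.** *Suppose Assumptions 1 to 3 hold and $\varepsilon_t$ is Gaussian.*

(i) $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \sup_{\sqrt n\eta_n|r-r_0|\le\delta}\|P_{\lambda_0,r,d_0}-P_{\theta_0}\|_{TV}=0$.

(ii) *If $\eta_n\to0$, then $\|P_{\lambda_0,r_0,d}-P_{\theta_0}\|_{TV}\to0$ for every $d\le d_{\max}$.*

By (i) and the usual two-point argument, no estimator of either threshold improves on the rate $\sqrt n\eta_n$ locally uniformly, even if $\lambda_0$ is known. By (ii), a shrinking effect leaves no consistent estimator of the delay. This contrasts with the stationary theory of Liu (2018).

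### 3.3 Confidence sets

Let $\hat\kappa_4$ be the sample fourth moment of the standardized residuals, and put $\hat\kappa=(\hat\kappa_4-1)/2$. Define the profile criterion $L_{n\ell}(\xi)=\min\{L_n(\theta):\theta\in\Theta_n,\ r_\ell=\xi\}$ and the one-sided statistics
$$
Q_\ell^+(\xi)=\frac{L_{n\ell}(\xi)-\min_{\xi'\ge\xi}L_{n\ell}(\xi')}{\hat\kappa},\qquad
Q_\ell^-(\xi)=\frac{L_{n\ell}(\xi)-\min_{\xi'\le\xi}L_{n\ell}(\xi')}{\hat\kappa}.
$$
Both are set to $+\infty$ if $\xi$ is infeasible. The usual quasi-likelihood ratio is $LR_\ell=\max(Q_\ell^+,Q_\ell^-)$.

**Theorem 5.** *Suppose Assumptions 1 to 3 hold and $\eta_n\to0$. Conditionally on $\mathcal E_n$, the four statistics $Q_\ell^\pm(r_{0\ell})$ are asymptotically independent, and the following hold for $\ell=L,U$.*

(i) *Whatever the value of $\kappa_3$,*
$$
Q_\ell^+(r_{0\ell})+Q_\ell^-(r_{0\ell})\Rightarrow\chi^2_2 .
$$
*Consequently, $\lim P\{LR_\ell(r_{0\ell})>x\mid\mathcal E_n\}\le e^{-x/2}$ for $x>0$.*

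(ii) *If $\kappa_3=0$, then $Q_\ell^\pm(r_{0\ell})\Rightarrow\chi_1^2$ and*
$$
P\{LR_\ell(r_{0\ell})\le x\mid\mathcal E_n\}\to\{2\Phi(\sqrt x)-1\}^2 .
$$

Under these conditions, the set
$$
\{\xi:Q_\ell^+(\xi)+Q_\ell^-(\xi)\le-2\log\alpha\}
$$
has asymptotic conditional coverage exactly $1-\alpha$. Since $Q_\ell^++Q_\ell^-\ge LR_\ell$, Theorem 2 shows that its diameter has the optimal order $O_p\{1/(\sqrt n\eta_n)\}$. Its critical value does not involve the skewness, the effect size or the number of switches.

## 4 Critical values and scope

The following values are computed from the limiting distribution functions.

| Statistic | 10% | 5% | 1% |
|---|---|---|---|
| $LR$ without a buffer (Hansen, 2000) | 5.94 | 7.35 | 10.59 |
| $LR$ under Theorem 5, $\kappa_3=0$ | 3.80 | 5.00 | 7.87 |
| $Q^++Q^-$ under Theorem 5, any $\kappa_3$ | 4.61 | 5.99 | 9.21 |

The last row is also conservative for $LR$ at any skewness. When $\kappa_3=0$, a nominal 95% set based on Hansen's value has limiting coverage 98.7%.

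The theory covers order one and a number of switches that is bounded in probability. It does not cover higher orders or a diverging number of switches. For a fixed effect, it gives the rate but not the limit law. We report no simulations or data analysis.

## 5 Appendix

Throughout, $\eta=\eta_n$, $k_t$ is the true regime label, and $C$ is a constant that may change from line to line.

### 5.1 Proof of Theorem 1

Put $\tau_0=0$. Let $\tau_i$ be the first $t>\tau_{i-1}$ with $y_t>r_{0U}$ for odd $i$, and with $y_t\le r_{0L}$ for even $i$. The true regime switches at the times $\tau_i+d_0$.

Between switches, (2.1) is an Euler scheme for an equation with Lipschitz coefficients. It therefore converges jointly with the scaled partial sums of $\varepsilon_t$ (Kurtz and Protter, 1991). A nondegenerate diffusion crosses a level immediately after hitting it, so the first passage time converges as well. The next $d_0$ steps move $y$ by $o_p(1)$. The strong Markov property and induction give convergence through any fixed number of switches.

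Successive sojourn lengths of $Y$ are positive and independent. After the first, their laws depend only on parity, so $T_i\to\infty$. They have no finite atoms, because the diffusions have transition densities. Hence $P(T_i=1)=0$. On $\{N=m\}$ with $m\ge1$, the time spent in one of the regimes is a sum of completed sojourns, and so has no atom at $\pi_0$ or $1-\pi_0$. Thus the indicator of $\mathcal E_n$ converges. Finally, $P(\mathcal E)>0$ because each regime's diffusion has full support among continuous paths with its starting point. ∎

We record three consequences, which are immediate under a Skorokhod representation. Let $\tau_i(r)$ be the first time after $\tau_{i-1}$ at which $y$ passes $r_U$ for odd $i$, or $r_L$ for even $i$.

**(F1)** Uniformly over $r_U-r_L\ge w$ and $d$, the sequence $R_t(r,d)$ has $O_p(1)$ switches. Indeed, $y$ must move by $w$ between consecutive switches.

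**(F2)** If $r\to r_0$ in probability, then with probability tending to one $R_t(r,d)$ has the true number of switches. They occur at the times $\tau_i(r)+d$, and $\tau_i(r)-\tau_i=o_p(n)$.

**(F3)** For $\pi>0$, put
$$
\psi_n(\pi)=\min_{I\subset\{1,\dots,n\},\,|I|\ge\pi n}\ \min_{|\zeta|=1}\ n^{-1}\sum_{t\in I}\{\zeta'x(y_{t-1})\}^2 .
$$
Then $1/\psi_n(\pi)=O_p(1)$. To see this, suppose $\psi_n(\pi)\to0$ along a subsequence at some sample point. Then $Y$ spends positive time on the at most two zeros of some $\zeta'x(\cdot)$ with $|\zeta|=1$. This is impossible, as its occupation measure is absolutely continuous.

### 5.2 Proof of Theorem 2

Fix a large $\beta$, and replace the arguments of $z(\cdot)$ and $x(\cdot)$ by their projections onto $[-\beta,\beta]$. By Theorem 1, this changes the sample only on an event of arbitrarily small limiting probability. From now on constants may depend on $\beta$, and $v_t=\mu_t+h_t^{1/2}\varepsilon_t$ with predictable coefficients satisfying
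$$
|\mu_t|\le Cn^{-1/2},\qquad C^{-1}\le h_t\le C .
$$
We first prove two lemmas.

**Lemma 1.** *Let $\sigma\le n$ be a stopping time and $\xi$ a level with $y_\sigma\le\xi$. Let $\tau$ be the first $t>\sigma$ with $y_t>\xi$, and put $D_t=\sqrt n(\xi-y_t)$. Conditionally on the past at time $\sigma$, for $1\le m\le n$ and $A\ge1$:*

(i) $P(\tau-\sigma>m)\le C(D_\sigma m^{-1/2}+m^{-1/4})$;

(ii) $P(\tau-\sigma\le m)\le Cm/D_\sigma^2$;

(iii) $E\,\#\{t:\sigma\le t<\tau\wedge n,\ D_t\le A\}\le CA^2$;

(iv) $P(\tau\le n,\ -D_\tau>A)\le CA^{-2}$.

*The same bounds hold for downward passages.*

*Proof.* For (i), it suffices to consider integer $m$. Put $\nu=(\tau-\sigma)\wedge m$ and $V=\sum_{t=\sigma+1}^{\sigma+\nu}h_t^{1/2}\varepsilon_t$. Then $EV=0$ and $EV^2\ge E\nu/C$. The Burkholder–Rosenthal inequality gives $EV^4\le Cm\,E\nu$. Also,
$$
V\le D_\sigma+\max_{\sigma<t\le\sigma+m}|v_t|+Cn^{-1/2}\nu,
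$$
so $E|V|=2EV^+\le C(D_\sigma+m^{1/4}+n^{-1/2}E\nu)$. Hölder's inequality $(EV^2)^3\le(E|V|)^2EV^4$ now gives
$$
E\nu\le Cm^{1/2}(D_\sigma+m^{1/4})+C(m/n)^{1/2}E\nu .
$$
If $m/n$ is below a small constant, absorb the last term and apply Markov's inequality. The remaining $m\le n$ follow by monotonicity, after enlarging $C$.

Part (ii) is Doob's inequality, since the drift over $m\le n$ steps is at most $Cm^{1/2}$.

For (iii), let $m=\lceil C_1A^2\rceil$ with $C_1$ large. If $m>n$, there is nothing to prove. Otherwise, by (i), each visit to $\{D_t\le A\}$ is followed by passage within $m$ steps with conditional probability at least $1/2$. The visits are therefore covered by blocks of $m+1$ consecutive times, whose expected number is at most two.

The probability in (iv) is at most
$$
E\sum_{\sigma\le t<\tau\wedge n}P(v_{t+1}>D_t+A\mid\text{past})\le CE\sum_{\sigma\le t<\tau\wedge n}(D_t+A)^{-4}.
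$$
Splitting $D_t$ dyadically and using (iii) bounds this by $C\sum_{j\ge0}(2^jA)^{-2}$. ∎

Let $\mathbb H$ be the dual of the Sobolev space $W^{1,2}(-\beta,\beta)$. It is a Hilbert space in which the point evaluations $\delta_y$, $|y|\le\beta$, are bounded. With $y_{t-1}$ projected as above, define
$$
M(I)=\sum_{t\in I}\big(\varepsilon_t\delta_{y_{t-1}},\ (\varepsilon_t^2-1)\delta_{y_{t-1}}\big)\in\mathbb H^2,\qquad M_t=M(\{1,\dots,t\}).
$$
For every $F\in C^1[-\beta,\beta]$, the sums of $F(y_{t-1})\varepsilon_t$ and of $F(y_{t-1})(\varepsilon_t^2-1)$ over $I$ are bounded in absolute value by $C\|F\|_{C^1}\|M(I)\|$. For every stopping time $\sigma$, Doob's inequality gives
$$
E\max_{t\le m}\|M_{\sigma+t}-M_\sigma\|^2\le Cm.\tag{5.1}
$$

The next lemma plays the part of the Hájek–Rényi inequality in change-point analysis (Bai, 1994). It needs a separate proof because sums taken backwards from a passage time are not martingales.

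**Lemma 2.** *For fixed $i\ge1$ and $\epsilon>0$, on the event $\{\tau_i\le n\}$,*
$$
\max_{0\le t\le n}\big\{\|M_t-M_{\tau_i}\|-\epsilon\eta|t-\tau_i|\big\}=O_p(1/\eta).
$$

*Proof.* Write $\tau=\tau_i$. For large $K$, put $p_j=2^jK$ and $H_j=p_j/\eta$.

By (5.1), the maximum of $\|M_{\tau+t}-M_\tau\|$ over $t\le p_{j+1}/\eta^2$ exceeds $\epsilon H_j$ with probability at most $C/(\epsilon^2p_j)$. Summing over $j\ge0$ settles the times after $\tau$.

For earlier times, let $\delta=\frac12\min(1,w,r_{0U}-y_0)$, and let $J$ be the largest $j$ with $H_j\le\delta\sqrt n$. For $0\le j\le J$, let $\sigma_j$ be the first time after $\tau_{i-1}$ at which $y$ passes the level lying $H_j/\sqrt n$ short of the threshold. Consider the following statements:

1. The overshoot at $\sigma_j$ is at most $H_j/(2\sqrt n)$.
2. $H_j^2p_j^{-1/4}<\tau-\sigma_j\le H_j^2p_j^{1/2}$.
3. $\|M_{\sigma_j+t}-M_{\sigma_j}\|\le H_jp_j^{1/2}$ for all $t\le H_j^2p_j^{1/2}$.

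By Lemma 1(iv), (ii), (i) and (5.1), the probability that $\tau\le n$ and one of them fails is at most $Cp_j^{-1/4}$. The upper bound in statement 2 is automatic when it exceeds $n$. In addition, $\max_{t\le n}\|M_t\|\le H_Jp_J^{1/2}$ except with probability $C/p_J$. All these statements thus hold together outside an event of probability $CK^{-1/4}$.

Suppose they hold. If $\sigma_{j+1}\le t<\sigma_j$, or if $j=J$ and $t<\sigma_J$, then
$$
\|M_t-M_\tau\|\le6H_jp_j^{1/2},\qquad \eta(\tau-t)\ge H_jp_j^{3/4}.
$$
The ratio is at most $6K^{-1/4}$, which is below $\epsilon$ for large $K$. If $\sigma_0\le t\le\tau$, then $\|M_t-M_\tau\|\le2K^{3/2}/\eta$. ∎

We now prove Theorem 2. Put $\Delta_{jk}=c_j-c_k^0$. When $k_t=k$, direct calculation gives
$$
l_t(\lambda_j)-l_t(\lambda_k^0)=F-\log(1+F)+F(\varepsilon_t^2-1)+n^{-1/2}G_1\varepsilon_t+n^{-1}G_2.\tag{5.2}
$$
Here the functions $F=-\Delta_{jk}'x/(c_j'x)$, $G_1$ and $G_2$ are evaluated at $y_{t-1}$, and they satisfy
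$$
\|F\|_{C^1}\le C|\Delta_{jk}|,\qquad \|G_1\|_{C^1}\le C,\qquad 0\le G_2\le C .
$$
Since $1+F$ stays in a compact subset of $(0,\infty)$, we have $F-\log(1+F)\ge F^2/C$. With $I_{jk}=\{t\le n:j_t=j,\ k_t=k\}$, it follows that
$$
L_n(\theta)-L_n(\theta_0)\ge\sum_{j,k}\Big[C^{-1}\sum_{t\in I_{jk}}\{\Delta_{jk}'x(y_{t-1})\}^2-C(|\Delta_{jk}|+n^{-1/2})\|M(I_{jk})\|\Big].\tag{5.3}
$$
Work on $\mathcal E_n$, and let $\theta\in\Theta_n$ satisfy $L_n(\theta)\le L_n(\theta_0)+K$. All bounds below are uniform in such $\theta$.

*Step 1: consistency.* By (F1), each $I_{jk}$ is a union of $O_p(1)$ intervals. Hence $\|M(I_{jk})\|=O_p(\sqrt n)$ by (5.1).

Choose $k(j)$ with $|I_{j,k(j)}|\ge\pi_0n/2$, and put $\Delta_*=\max_j|\Delta_{j,k(j)}|$. Every $|\Delta_{jk}|$ is at most $\Delta_*+|g|\eta$, so (5.3) yields
$$
n\psi_n(\pi_0/2)\Delta_*^2\le\sum_{j,k}\sum_{t\in I_{jk}}\{\Delta_{jk}'x(y_{t-1})\}^2\le O_p(1)\{1+\sqrt n(\Delta_*+\eta)\}.
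$$
By (F3) and $\sqrt n\eta\to\infty$, we obtain $\Delta_*=o_p(\eta)$. The middle expression is then $o_p(n\eta^2)$. For $k\ne k(j)$, we have $|\Delta_{jk}|\ge|g|\eta/2$ with probability tending to one. Applying (F3) for each fixed $\pi>0$ gives $|I_{jk}|=o_p(n)$.

Thus $k_t=k(j_t)$ for all but $o_p(n)$ times. The fitted regime must therefore switch within $o_p(n)$ steps of each of $\tau_1$ and $\tau_2$. At a fitted switch, $y_{t-d}$ is within one increment of $r_L$ or $r_U$. So each of $r_{0L}$ and $r_{0U}$ is within $o_p(1)$ of one of $r_L$ and $r_U$. Since both pairs are ordered, $r\to r_0$ in probability. By (F2), $k(j)=j$ with probability tending to one.

*Step 2: switching times and coefficients.* By (F2), the misclassified set $\mathcal D=I_{12}\cup I_{21}$ is the union of the intervals $\mathcal D_i$ between $\tau_i+d_0$ and $\tau_i(r)+d$. On $\mathcal D_i$, the value $y_{t-1}$ is within $o_p(1)$ of the relevant threshold. By Step 1 and Assumption 3, with probability tending to one,
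$$
\{\Delta_{jk}'x(y_{t-1})\}^2\ge\eta^2/C,\qquad |\Delta_{jk}|+n^{-1/2}\le C\eta\qquad (t\in I_{jk},\ j\ne k).
$$
Lemma 2 gives $\|M(\mathcal D_i)\|\le\epsilon\eta|\mathcal D_i|+O_p(1/\eta)$. For small enough $\epsilon$, (5.3) becomes
$$
K\ge\sum_j\big\{C^{-1}\psi_n(\pi_0/2)\,n|\Delta_{jj}|^2-O_p(1)\sqrt n|\Delta_{jj}|\big\}+C^{-1}\eta^2|\mathcal D|-O_p(1).
$$
Hence $\sqrt n|\Delta_{jj}|=O_p(1)$ and $|\tau_i(r)-\tau_i|=O_p(\eta^{-2})$.

*Step 3: thresholds.* Consider a true threshold and a second level at distance $A/(\sqrt n\eta)$ from it, on either side. By Lemma 1(iv), the overshoot of the level passed first is at most half this distance, except with probability $O(A^{-2})$. By Lemma 1(ii), passing the other level then takes more than $A/\eta^2$ further steps, except with probability $O(A^{-1})$.

The time $\tau_i(r)$ is monotone in its threshold. Using Step 2 with $i=1,2$ and letting $A\to\infty$ gives $\sqrt n\eta|r-r_0|=O_p(1)$. ∎

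### 5.3 Proof of Theorem 3

Put $u_\ell=q_{n\ell}(r_\ell-r_{0\ell})$. Fix $K$, and consider the local set
$$
a_k\in\mathcal A,\qquad c_k\in\mathcal C,\qquad \sqrt n|c_k-c_k^0|\le K,\qquad |u_L|,|u_U|\le K,\qquad d\le d_{\max}.
$$
By Lemmas 1(i) and 2, $|\mathcal D_i|=O_p(\eta^{-2})$ and $\|M(\mathcal D_i)\|=O_p(\eta^{-1})$ uniformly on this set. In particular, Theorem 1 shows that on $\mathcal E_n$ the set is contained in $\Theta_n$ with probability tending to one.

*Step 1: expansion.* We have
$$
L_n(\lambda,r,d)-L_n(\lambda,r_0,d_0)=\sum_{t\in\mathcal D}\big[\{l_t(\lambda_{j_t})-l_t(\lambda^0_{k_t})\}-\{l_t(\lambda_{k_t})-l_t(\lambda^0_{k_t})\}\big].
$$
Apply (5.2) to both braces. The second braces sum to $O_p\{(n\eta^2)^{-1}+(\sqrt n\eta)^{-1}\}=o_p(1)$. In the first braces,
$$
F=(-1)^{j_t}\eta\,g'x/(c'x)+o(\eta)\quad\text{in }C^1 .
$$

For switch $i$, let $\ell$ be its threshold. Let $\sigma_i$ be the value of $\tau_i(r)$ when that threshold is moved into the buffer by $2K/q_{n\ell}$. The intervals $\mathcal D_i$ lie within $O_p(\eta^{-2})$ steps after this stopping time, and there $y_{t-1}=r_{0\ell}+o_p(1)$ uniformly. By Lenglart's inequality, we may replace $g'x/(c'x)$ by $\gamma_\ell$ in the partial sums. Switch $i$ therefore contributes
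$$
\sum_{t\in\mathcal D_i}\big\{\tfrac12\eta^2\gamma_\ell^2+(-1)^{j_t}\eta\gamma_\ell(\varepsilon_t^2-1)\big\}+o_p(1).
$$

Put $m_\ell=\omega^2/(\eta\gamma_\ell)^2$, and define
$$
B_{ni}(s)=q_{n\ell}\big(y_{\sigma_i+\lfloor m_\ell s\rfloor}-r_{0\ell}\big),\qquad
W_{ni}(s)=\frac{\varsigma_\ell\,\mathrm{sgn}(\gamma_\ell)}{\omega\sqrt{m_\ell}}\sum_{t=\sigma_i+1}^{\sigma_i+\lfloor m_\ell s\rfloor}(\varepsilon_t^2-1).
$$
Let $S_{ni}(u)$ be the time at which $B_{ni}$ first passes $u$. Changing the delay moves the endpoints of $\mathcal D_i$ by a bounded number of steps. This has an $o_p(1)$ effect, because the largest increment of $W_{ni}$ on a bounded interval is $o_p(1)$. Uniformly on the local set, we obtain
$$
L_n(\lambda,r,d)=L_n(\lambda,r_0,d_0)-\omega^2\{Z_{nL}(u_L)+Z_{nU}(u_U)\}+o_p(1),\tag{5.4}
$$
where, summing over the switches at threshold $\ell$,
$$
Z_{n\ell}(u)=\sum_i\Big[W_{ni}\{S_{ni}(u)\}-W_{ni}\{S_{ni}(0)\}-\tfrac12|S_{ni}(u)-S_{ni}(0)|\Big].\tag{5.5}
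$$

*Step 2: the limit process.* Lemma 1(iv) gives $B_{ni}(0)=-2K\varsigma_\ell+O_p(\eta)$. The increments of $B_{ni}$ are $v_t/(s_\ell\sqrt{m_\ell})$. On bounded intervals their accumulated drift is $O(\sqrt{m_\ell/n})\to0$, and $h_t=s_\ell^2+o_p(1)$. By Donsker's theorem, $(B_{ni},W_{ni})$ converges to a pair $(B_i,W_i)$ of unit-variance Brownian motions with correlation $\varrho_\ell$, started at $(-2K\varsigma_\ell,0)$.

These pairs are independent of each other and of $Y$. To see this, take finitely many windows of deterministic length $O(\eta^{-2})$, starting at the $\sigma_i\wedge2n$. Postpone a window if necessary to avoid overlap; with probability tending to one, this affects no switch within the sample. Since the windows start at stopping times, the innovations in each window and the remaining innovations form independent i.i.d. sequences. Deleting the windows changes $n^{-1/2}\sum_{t\le ns}\varepsilon_t$ by $o_p(1)$ uniformly, as $\eta^{-2}=o(n)$. The limit $B$ of these sums is thus independent of the pairs, and $Y$ is a function of $B$.

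Write $W_i=\varrho_\ell\{B_i-B_i(0)\}+(1-\varrho_\ell^2)^{1/2}W_i^\perp$, with $W_i^\perp$ independent of $B_i$. Between its passages through $0$ and $u$, the process $B_i$ changes by exactly $u$. The limiting form of each summand in (5.5) is therefore a copy of $Z_{\varrho_\ell}$ on $[-K,K]$. Let $Z_\ell$ be their sum, and let $N_\ell$ be their number. Given $Y$, the processes $Z_L$ and $Z_U$ are independent, and $Z_\ell$ is distributed as $Z_{\varrho_\ell}(N_\ell\,\cdot)$.

*Step 3: maxima.* Take a Skorokhod representation under which these convergences are locally uniform. Let $u_n\to u$ in $[-K,K]$, and consider an upward passage. Any limit point $s$ of $S_{ni}(u_n)$ satisfies
$$
B_i(s)=u=\max_{[0,s]}B_i .
$$
The local maxima of Brownian motion have distinct values. So $s$ is one of the two one-sided limits at $u$ of the passage process of $B_i$. Downward passages are symmetric.

Independent passage processes almost surely have no common jump, and no jump at a given point. Consequently, $\limsup Z_{n\ell}(u_n)\le Z_\ell(u)$ for the upper semicontinuous version, and $Z_{n\ell}(u)\to Z_\ell(u)$ at continuity points. Hence
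$$
\sup_{[a,b]}Z_{n\ell}\to\sup_{[a,b]}Z_\ell\quad\text{almost surely, for fixed }-K\le a<b\le K.\tag{5.6}
$$

The process $Z_\varrho$ tends to $-\infty$ in both directions, since $S_u/u\to\infty$. Its increments are independent and have densities. Its suprema over two disjoint closed intervals with rational endpoints therefore differ almost surely, so its maximizer is unique.

By Theorem 2, $\hat\theta_n$ lies in the local set with conditional probability arbitrarily close to one for large $K$. In that case, (5.4) shows that $\hat u_\ell$ maximizes $Z_{n\ell}$ on $[-K,K]$ up to $o_p(1)$. Apply (5.6) and uniqueness, and then let $K\to\infty$. Conditioning on $\mathcal E_n$ is justified by Theorem 1 and the independence in Step 2. ∎

### 5.4 Proof of Theorem 4

For Gaussian errors,
$$
\|P_\theta-P_{\theta_0}\|_{TV}=E_{\theta_0}\big(1-e^{-\{L_n(\theta)-L_n(\theta_0)\}/2}\big)^+ .
$$
It is therefore enough to show that $L_n(\theta)-L_n(\theta_0)$ is small in probability.

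Suppose first that $\eta\to0$. The expansion (5.4) was derived without using $\mathcal E_n$. Taking $\lambda=\lambda_0$ and $r=r_0$ proves (ii). For (i), note that $|S_{ni}(u)-S_{ni}(0)|$ is bounded by $|S_{ni}(C\delta)-S_{ni}(-C\delta)|$ when $|u|\le C\delta$. The limit of this bound tends to zero as $\delta\downarrow0$. Since $W_i$ is continuous, (i) follows.

Suppose next that $\eta_*>0$. Outside an event of vanishing probability, the two regime sequences can differ only in one way. For some $i$ with $\tau_i\le n$, the level lying $C\delta/\sqrt n$ short of the threshold must be overshot by at most $2C\delta/\sqrt n$. For each $i$, the Gaussian density and Lemma 1(iii) bound the probability of this by
$$
C\delta\,E\sum_{\sigma\le t<\tau\wedge n}e^{-D_t^2/C}\le C\delta .
$$
The number of switches is $O_p(1)$. So the two likelihoods are equal with a limiting probability that tends to one as $\delta\downarrow0$. ∎

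### 5.5 Proof of Theorem 5

By Theorem 2, the fitted variances equal $h_t\{1+O_p(\eta)\}$ uniformly in $t$. The fitted means of $v_t$ are uniformly $O_p(n^{-1/2})$. Hence $\hat\kappa\to\omega^2/2$ in probability.

On $\mathcal E_n$, each constraint set in the definition of $Q_\ell^\pm(r_{0\ell})$ contains $\theta_0$. Theorem 2 thus applies to all the constrained minimizers. Since (5.4) separates $\lambda$, $u_L$ and $u_U$, (5.6) gives
$$
Q_\ell^\pm(r_{0\ell})\Rightarrow2\sup_{\pm u\ge0}Z_{\varrho_\ell}(N_\ell u).
$$
These suprema do not depend on $N_\ell\ge1$, and the four of them are independent. They are distributed as $2\Xi_{\pm\varrho_\ell}$, where $\Xi_\varrho=\sup_{u\ge0}Z_\varrho(u)$.

We use the classical formula of Baxter and Donsker (1957); see also Sato (1999, §§45 and 48). For a Lévy process $Z$ drifting to $-\infty$ and $p\ge0$,
$$
Ee^{-p\sup Z}=\exp\int_0^\infty(e^{-px}-1)\,\nu(dx),\qquad \nu(dx)=\int_0^\infty u^{-1}P\{Z(u)\in dx\}\,du .
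$$
Write $\nu_\varrho$ for this measure on $(0,\infty)$ when $Z=Z_\varrho$.

Let $\varphi_s$ be the $N(0,s)$ density. The first passage density is $P(S_u\in ds)=(u/s)\varphi_s(u)\,ds$. Substituting it into $\nu_\varrho$ gives, with independent standard Brownian motions $B$ and $W$,
$$
\nu_\varrho(dx)=\int_0^\infty s^{-1}P\big\{B_s>0,\ \varrho B_s+\sqrt{1-\varrho^2}\,W_s-s/2\in dx\big\}\,ds .
$$
Replacing $B$ by $-B$ shows that $\nu_{-\varrho}$ is the same integral with $\{B_s<0\}$ in place of $\{B_s>0\}$. Adding the two removes the sign restriction, and with it the dependence on $\varrho$:
$$
\frac{(\nu_\varrho+\nu_{-\varrho})(dx)}{dx}=\int_0^\infty s^{-1}\varphi_s(x+s/2)\,ds
=\frac{e^{-x/2}}{x}\,Ee^{-S_x/8}=\frac{e^{-x}}{x}.
$$
Here we used $Ee^{-pS_x}=e^{-x\sqrt{2p}}$.

Therefore
$$
Ee^{-p\Xi_\varrho}\,Ee^{-p\Xi_{-\varrho}}=(1+p)^{-1}.
$$
Twice the sum of independent copies of $\Xi_\varrho$ and $\Xi_{-\varrho}$ is thus $\chi^2_2$. A maximum of nonnegative numbers is at most their sum, so (i) follows.

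If $\kappa_3=0$, then $\varrho_\ell=0$ and the two factors are equal. Hence $Ee^{-p\Xi_0}=(1+p)^{-1/2}$, which means that $2\Xi_0$ is $\chi^2_1$. This proves (ii). ∎
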